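# Secure Partial Repair in Wireless Caching Networks with Interfering Channels: Airtime versus Secrecy at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,k)$-MDS code stores $M$ packets on $n$ caching nodes. Node $i$ loses $e_i$ packets, and the nodes restore them by radio while an eavesdropper listens. Earlier work on this problem assumes orthogonal broadcasts. We allow simultaneous transmissions over a half-duplex Gaussian network at high signal-to-noise ratio (SNR). The gains between nodes are fixed, generic and known. The eavesdropper has $z$ antennas, whose gains fade independently and are unknown to the nodes.

Let $E=\sum_i e_i$ and $m=n-k$. For every loss pattern that leaves at least $M$ packets, we prove that the least airtime of exact repair is $\max\{\max_i e_i,\,E/m\}$ packet times. For balanced patterns, meaning $\max_i e_i\le E/m$, this is $k$ times less than orthogonal broadcasts need. For these patterns we also determine the strong secrecy caching capacity at every feasible airtime $T$:

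$$C_{ss}(T)=M-\min\{k,z\}\frac{(E-\rho T)^+}{m-\rho},\qquad \rho=\max_{k\le a\le n}(n-a)\Big(1-\frac za\Big).$$

For every pattern, capacity $M$ is reached in finite airtime if and only if $z\le n-2$. The upper bounds cover interactive, randomized, nonlinear and functional repair with a predetermined transmit schedule. The lower bounds use exact repair and one linear MDS code for all patterns.

## I. Introduction

Mobile devices can keep a popular file near its users by storing it jointly under a maximum distance separable (MDS) code. Faults often destroy only part of a device's cache. In *partial repair*, damaged and undamaged nodes exchange functions of their surviving packets until all caches are whole again [1]. This exchange can be overheard.

Gerami, Xiao, Salimi and Skoglund [2] asked how much of the stored data can be kept secret. Their answer is $M-\Gamma_{\min}$, where $\Gamma_{\min}$ is the least number of packets that must be broadcast. In their model the transmissions do not interfere. Each repair packet therefore costs one unit of airtime and one packet of secret storage.

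Orthogonality is a design choice, and it affects both costs. Consider the example of [2], in which four nodes hold two packets each under a $(4,2)$-MDS code, and nodes 3 and 4 each lose one packet. Orthogonal repair takes two units of time and keeps two of the four packets secret. Now suppose that the lost packets are

$$c_3=\alpha_{31}c_1+\alpha_{32}c_2,\qquad c_4=\alpha_{41}c_1+\alpha_{42}c_2,$$

where nodes 1 and 2 hold $c_1$ and $c_2$. If the channel gains equalled the coefficients $\alpha_{ij}$, one simultaneous transmission would repair both nodes. A single-antenna eavesdropper would obtain only one equation.

In reality the gains are real numbers unrelated to the code, and the lost packets need not belong to a common codeword. We show that neither obstacle costs anything at high SNR. In this example, three packets can be kept secret in one unit of time and all four in two units, and both figures are optimal.

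### A. Our Contributions

We work in the high-SNR model of Section II, for almost all gains between the nodes.

1. **Airtime.** We find the least repair airtime for every loss pattern. It is the same for exact and functional repair, and it does not depend on which packets were lost.
2. **Secrecy.** For balanced patterns we find the whole tradeoff between airtime and strong secrecy, for all $n$, $k$ and $z$. Balanced patterns include equal losses at all nodes and the total failure of $n-k$ nodes. The formula $M-\Gamma_{\min}$ of [2] is the case $z\ge n-1$. For unbalanced patterns we give upper and lower bounds.
3. **Secrecy without loss of storage.** If $z\le n-2$, every pattern can be repaired with all $M$ packets kept secret. If $z<k$, this takes at most $k/(k-z)$ times the airtime of insecure repair.

The proofs rest on two tools. The upper bound uses a decomposition of the eavesdropper's observation: she learns a coarse version of all transmitted signals, and the rest of what she receives has essentially maximal entropy (Lemma 1). The construction uses a polynomial scrambler inside each cache, which lets the nodes choose the effective positions of their erasures after the erasures have occurred (Lemma 6).

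### B. Related Works

Repair bandwidth was introduced in [3], and secrecy under repair in [4]. MDS codes with optimal exact repair of several whole nodes are given in [5].

For partial repair, the functional cut-set region is due to [1]. Secrecy is treated in [2] and [6]. The exact secure code in [2] covers $n=2k$ with one lost packet per node. Mital *et al.* [7] derive a storage–bandwidth tradeoff for functional broadcast repair. All these works use non-interfering links. Papailiopoulos and Dimakis [8] relate repair to multiple-access wiretap channels by a correspondence between two alignment problems. We know of no earlier airtime–secrecy characterization for repair over an interfering network.

Our signalling combines compute-and-forward [9] with the monomial constellations of real interference alignment [10], [11]. Replacing channel gains by other values after decoding is an idea from aligned network diagonalization [12]. Here the substituted values are the coefficients of the storage code. Related computation problems over Gaussian networks appear in [13], [14].

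Our jamming follows blind cooperative jamming [15]. Mukherjee, Xie and Ulukus [16] found the secure degrees of freedom of several one-hop networks with an unknown eavesdropper channel, using the aligned image sets of Davoodi and Jafar [17]. Those networks have independent messages and fixed transmitters. In repair the data are correlated, and every node may listen and then transmit. Lemma 1 refines the collision argument of [17] to handle this, and Lemma 2 accounts for public messages in the manner of Csiszár and Narayan [18].

### C. Organization

Section II gives the model. Section III proves the upper bound and states the capacity. Section IV constructs the codes, and Section V concludes.

## II. Problem Formulation

Fix integers $n>k\ge1$ and $t,z\ge1$. Put $m=n-k$ and $M=kt$. Logarithms are binary, and $x^+=\max\{x,0\}$.

A packet has $\lambda$ bits. The stored data $W$ consist of $M$ independent uniform packets. Node $i\in[n]$ holds $t$ packets $W_i$, which are a function of $W$, and any $k$ of the $W_i$ determine $W$. The source file $S$ is a function of $W$. As in [2], the remainder of $W$ serves as a key.

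In a *loss pattern*, node $i$ loses $e_i$ packets at arbitrary positions and retains the others, denoted by $P_i$. The pattern is known to everyone. We always assume

$$1\le E=\sum_i e_i\le mt,$$

since repair is impossible if fewer than $M$ packets survive. Define

$$T_0=\max\{\max_i e_i,\ E/m\}.$$

The pattern is *balanced* if $T_0=E/m$.

Repair takes $N$ slots. In slot $\tau$ a nonempty set $A_\tau$ of nodes transmits and the others listen. These sets are fixed once the pattern is known. The inputs are real, with $|X_j(\tau)|\le2^L$ for an integer $L$, and $X_j(\tau)=0$ for $j\notin A_\tau$. A listener $i$ and the eavesdropper, Eve, receive

$$Y_i(\tau)=\sum_{j\in A_\tau}h_{ij}X_j(\tau)+\text{noise},\qquad Z(\tau)=G(\tau)X(\tau)+\text{noise}.$$

All noise samples are independent standard Gaussians. The gains $h=(h_{ij})_{i\ne j}$ are constant and known. The entries of the $z\times n$ matrices $G(\tau)$ are i.i.d. over positions and slots, with a bounded density of bounded support. Only Eve knows them.

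An input $X_j(\tau)$ may be any function of $P_j$, of node $j$'s private randomness, and of its earlier received signals.

One link carries $L+O(1)$ bits per slot. We therefore define the *airtime* as $NL/\lambda$, so that sending one packet over one link takes one unit.

**Definition 1 (Repair).** After the last slot, node $i$ outputs $t$ packets $W_i'$. Repair is *exact* if $W_i'=W_i$ for all $i$. It is *functional* if $W$ can be decoded from any $k$ of the $W_i'$.

**Definition 2 (Strong and Weak Security).** A pair $(T,s)$ is *achievable* if there is a sequence of codes and repair protocols, with $L\to\infty$ and vanishing error probability, such that

$$\limsup NL/\lambda\le T,\qquad \liminf H(S)/\lambda\ge s,\qquad I(S;Z,G)\to0.$$

The strong secrecy caching capacity $C_{ss}(T)$ is the largest such $s$. The weak secrecy caching capacity $C_{ws}(T)$ is defined in the same way, except that $S$ consists of independent uniform packets $S_j$ and only $I(S_j;Z,G)\to0$ is required for each $j$.

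For comparison, orthogonal repair in which node $i$ broadcasts $r_i$ packets requires $\sum_{i\notin D}r_i\ge\sum_{i\in D}e_i$ for every $k$-set $D$ [1]. Averaging over $D$ gives $\sum_i r_i\ge kE/m$. For a balanced pattern, $r_i=E/m-e_i$ meets all these constraints with equality. Thus $\Gamma_{\min}=kE/m$ when packets may be split.

## III. Secure Caching Capacity

With the maximum taken over integers, define

$$\rho=\max_{k\le a\le n}(n-a)\Big(1-\frac za\Big),\qquad \Lambda(x,T)=\min\{k,z\}\,\frac{(x-\rho T)^+}{m-\rho}.$$

We have $0\le\rho<m$, and $\rho>0$ exactly when $z\le n-2$.

### A. Strong Secrecy Capacity

#### 1) Upper Bound

Assume that every square submatrix of $h$ with disjoint row and column sets is nonsingular. This holds for almost every $h$.

Consider a sequence of functional repair protocols with bounded airtime and vanishing error probability. Then $\lambda\to\infty$ and $N\log L=o(\lambda)$. In this subsection, constants depend only on $n$, $z$, $h$ and the law of Eve's gains.

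We first make the received signals discrete without changing the channel, by a known dithering identity (see [19]). For each received sample, let $U$ be uniform on $[0,1)$, and let $\Delta$ be twice the length of an independent standard Gaussian vector in $\mathbb R^3$. If the noiseless sample is $s$, put

$$\hat Y=\lfloor s/\Delta+U\rfloor,\qquad Y=\Delta(\hat Y-U+\tfrac12).$$

Given $\Delta$ and the past, $Y-s$ is uniform on $(-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $Y-s$ is standard Gaussian and independent of the past, as required.

Let $R_i$ consist of node $i$'s private randomness and all its pairs $(\Delta,U)$. Then $W,R_1,\dots,R_n,G$ are independent, and node $i$ acts as a causal function of $(P_i,R_i,\hat Y_i)$.

We use two elementary facts.

* **(F1)** If $s$ lies in a known unit interval and $(\Delta,U)$ is known, then $\hat Y$ has at most $2+1/\Delta$ possible values. Moreover, $\mathbb E\log(2+1/\Delta)<\infty$.
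* **(F2)** An integer random variable with bounded mean absolute value has bounded entropy.

Let $\bar X=\lfloor X\rfloor$ and $\bar Z(\tau)=\lfloor G(\tau)\bar X(\tau)\rfloor$, entrywise. The array $\bar X$ is independent of $G$. By (F2), $H(\bar Z\mid Z)=O(N)$.

A *coarsening* is a pair $\Pi=(b,F)$, where $b\in\{0,\dots,L\}^N$ is a function of the whole array $\bar X$, and

$$F_j(\tau)=\lfloor \bar X_j(\tau)/2^{b_\tau}\rfloor .$$

Thus $\Pi$ reveals the inputs of slot $\tau$ except for their last $b_\tau$ bits.

**Lemma 1.** There is a coarsening $\Pi$ such that

$$H(\bar Z\mid G)\ge H(\Pi)+z\sum_\tau\mathbb E\, b_\tau-o(\lambda).$$

*Proof.* For a fixed vector $b$, write $|b|=\sum_\tau b_\tau$, and let $F_b(x)$ be the coarsened version of an integer array $x$. For each integer array $f$, put

$$w(b,f)=\Pr\{\|F_b(\bar X)-f\|_\infty\le2\}.$$

Then $\sum_{b,f}w(b,f)=(L+1)^N5^{nN}$.

Take two possible input arrays $x,x'$. Let $b_\tau$ be the least nonnegative integer with $\|x(\tau)-x'(\tau)\|_\infty\le2^{b_\tau+1}$. Then $b_\tau\le L$ and $\|F_b(x)-F_b(x')\|_\infty\le2$.

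If $b_\tau\ge1$, some entry of $x(\tau)-x'(\tau)$ exceeds $2^{b_\tau}$ in absolute value. Since the gains have bounded density, each antenna gives the same rounded output for $x(\tau)$ and $x'(\tau)$ with probability $O(2^{-b_\tau})$. This bound is trivial for $b_\tau=0$. By independence, $x$ and $x'$ give the same $\bar Z$ with probability at most $2^{O(N)-z|b|}$.

Let $\chi(x)$ be this collision probability averaged over $x'$ distributed as $\bar X$. Grouping the arrays $x'$ by their vector $b$ gives

$$\chi(x)\le2^{O(N)}(L+1)^N\max_b\, w(b,F_b(x))\,2^{-z|b|}.$$

Choose $b(x)$ to attain the maximum. This defines $\Pi$. Jensen's inequality, applied to the average over $G$, gives

$$H(\bar Z\mid G)\ge\mathbb E[-\log\chi(\bar X)]\ge\mathbb E[-\log w(\Pi)]+z\,\mathbb E|b|-o(\lambda).$$

Finally, Gibbs' inequality gives $\mathbb E[-\log w(\Pi)]\ge H(\Pi)-\log\sum_{b,f}w(b,f)=H(\Pi)-o(\lambda)$. ∎

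We now group the slots by their number of transmitters. A superscript $a$ restricts an array to the slots with $|A_\tau|=a$, and the superscripts $<a$ and $\le a$ are used similarly. Define

$$\phi_a=\min\Big\{\frac mk,\frac{n-a}{a}\Big\},\qquad 1\le a\le n.$$

This sequence is nonnegative and nonincreasing. Considering $a\ge k$ and $a<k$ separately gives

$$a\phi_a\le m,\qquad (a-z)\phi_a\le\rho.\tag{1}$$

The next lemma is a cut-set bound that charges for any randomness in the signals beyond $W$.

**Lemma 2.** For any coarsening $\Pi$, let

$$B_a=\sum_{\tau:|A_\tau|=a}\mathbb E\, b_\tau,\qquad \xi_a=H(\bar X^a\mid\bar X^{<a},W,\Pi).$$

Then

$$E\lambda\le\frac mk I(W;\Pi)+\sum_a\phi_a(aB_a-\xi_a)+o(\lambda).$$

*Proof.* Put $V_i(\tau)=\bar X_i(\tau)$ if node $i$ transmits, and $V_i(\tau)=\lfloor\sum_{j\in A_\tau}h_{ij}\bar X_j(\tau)\rfloor$ if it listens. Write $\operatorname{avg}$ for the average over all $k$-sets $D$. We bound

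$$\Theta=\operatorname{avg}H(W,V_D,\Pi\mid R_D)$$

from both sides.

*Upper estimate.* Given $(P_D,R_D,\hat Y_D)$, the entropy of $W$ is $o(\lambda)$ by Fano's inequality, and that of $V_D$ is $O(N)$ by (F2). Also $\operatorname{avg}H(P_D)\le(M-kE/n)\lambda$. Hence

$$\Theta\le(M-kE/n)\lambda+\operatorname{avg}H(\hat Y_D,\Pi\mid P_D,R_D)+o(\lambda).$$

Expand the last entropy by the chain rule. Reveal $b$ first, at cost $o(\lambda)$. Then, slot by slot, reveal $F_1(\tau),\dots,F_n(\tau)$ followed by $\hat Y_D(\tau)$.

For $j\in D$, the symbol $F_j(\tau)$ is already determined. For $j\notin D$, it costs at most its entropy given $b$ and the earlier entries of $F$. Summed over all $j$ and $\tau$, these entropies equal $H(F\mid b)\le H(\Pi)$. Each $j$ lies outside a fraction $m/n$ of the sets $D$, so the average cost of $F$ is at most $(m/n)H(\Pi)$.

When $\hat Y_D(\tau)$ is revealed, the inputs from $D$ are known exactly, and the other inputs lie in known intervals of length $2^{b_\tau}$. The noiseless received vector therefore lies in a known union of $O(2^{ub_\tau})$ unit cubes, where

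$$u=\min\{|D\setminus A_\tau|,\ |A_\tau\setminus D|\}.$$

By (F1), the cost is at most $u\,\mathbb E\, b_\tau+O(1)$. If $|A_\tau|=a$, then

$$\operatorname{avg}u\le\min\{k(n-a)/n,\ am/n\}=(k/n)\,a\phi_a.$$

Altogether,

$$\Theta\le M\lambda-\frac kn E\lambda+\frac mn H(\Pi)+\frac kn\sum_a a\phi_aB_a+o(\lambda).\tag{2}$$

*Lower estimate.* Since $V$ and $\Pi$ are functions of $\bar X$,

$$\Theta\ge M\lambda+H(\Pi\mid W)+\operatorname{avg}H(V_D\mid W,\Pi)-\operatorname{avg}I(W,\bar X;R_D).$$

Independence of the $R_i$ gives

$$I(W,\bar X;R_D)\le\sum_{i\in D}I(W,\bar X;R_i\mid R_1,\dots,R_{i-1}).$$

Averaging, and using that $W$ is independent of $R_{[n]}$, we get

$$\operatorname{avg}I(W,\bar X;R_D)\le\frac kn I(\bar X;R_{[n]}\mid W)\le\frac kn\Big(H(\Pi\mid W)+\sum_a\xi_a\Big).$$

Next, the chain rule and further conditioning give

$$H(V_D\mid W,\Pi)\ge\sum_aH(V_D^a\mid\bar X^{<a},W,\Pi).$$

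In a slot with $a$ transmitters, any $a$ of the values $V_i(\tau)$ determine $\bar X(\tau)$ up to $O(1)$ possibilities, by the assumption on $h$. For $a\le k$, the $a$-th term is therefore at least $\xi_a-O(N)$.

For $a>k$ we use Han's inequality, which says that the average joint entropy of $j$ out of $n$ variables, divided by $j$, is nonincreasing in $j$. It shows that the average of the $a$-th term is at least $(k/a)\xi_a-O(N)$. Since $\min\{1,k/a\}-k/n=(k/n)\phi_a$, we obtain

$$\Theta\ge M\lambda+\frac mn H(\Pi\mid W)+\frac kn\sum_a\phi_a\xi_a-o(\lambda).\tag{3}$$

Comparing (2) and (3) proves the lemma. ∎

**Lemma 3.** If $(T,s)$ is achievable with functional repair, then $T\ge T_0$ and $s\le M-\Lambda(E,T)$. This remains true if the secrecy condition is relaxed to $I(S;Z,G)=o(\lambda)$.

*Proof.* Let $\Pi$ be the coarsening of Lemma 1. Put $B=\sum_aB_a$ and

$$\nu_a=H(\bar Z^a\mid\bar Z^{<a},W,\Pi,G),\qquad \psi_a=zB_a-\nu_a.$$

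Given $\Pi$ and $G$, each entry of $\bar Z(\tau)$ has $O(2^{b_\tau})$ possible values. Hence $\psi_a\ge-O(N)$. Moreover, $H(\bar Z\mid W,G)\le H(\Pi\mid W)+\sum_a\nu_a$. Lemma 1 thus gives

$$I(W;Z,G)\ge I(W;\bar Z\mid G)-O(N)\ge I(W;\Pi)+\sum_a\psi_a-o(\lambda).\tag{4}$$

Let $\Pi_0$ be the coarsening with all $b_\tau=L$. It is a function of $\Pi$ and has entropy $O(N)$. Since $\bar Z^{\le a}$ is a function of $\bar X^{\le a}$ and $G$,

$$\sum_{a'\le a}\nu_{a'}\le H(\bar X^{\le a}\mid W,\Pi)\le H(\bar X^{\le a}\mid W,\Pi_0).$$

Because $\phi_a$ is nonnegative and nonincreasing, summation by parts shows that $\sum_a\phi_a\xi_a\ge\sum_a\phi_a\nu_a$ for both coarsenings. Set $\Sigma=\sum_a\phi_a(aB_a-\nu_a)$. Applying Lemma 2 to $\Pi$ and to $\Pi_0$, and using (1) in the second case, gives

$$E\lambda\le\frac mk I(W;\Pi)+\Sigma+o(\lambda),\tag{5}$$

$$E\lambda\le m(NL-B)+\Sigma+o(\lambda).\tag{6}$$

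Again by (1),

$$\phi_a(aB_a-\nu_a)=\frac{(a-z)\phi_a\nu_a+a\phi_a\psi_a}{z}\le\rho B_a+\frac{m-\rho}{z}\psi_a+O(N).$$

Add (5) and (6) with weights $1-\rho/m$ and $\rho/m$. The terms in $B$ cancel, and we find

$$E\lambda\le\rho NL+(m-\rho)\Big(\frac{I(W;\Pi)}k+\frac{\sum_a\psi_a}z\Big)+o(\lambda).$$

Together with (4), this gives $I(W;Z,G)\ge\Lambda(E,T)\lambda-o(\lambda)$. The bound on $s$ follows from

$$H(S)\le I(S;Z,G)+H(W\mid Z,G)=M\lambda-I(W;Z,G)+o(\lambda).$$

It remains to bound $T$. Since $\Sigma\le mB$, inequality (6) gives $E\le mT$. Finally, take any node $i$ and a $k$-set $D\ni i$. Fano's inequality and (F1) give

$$M\lambda-o(\lambda)\le I(W;W_D')\le(k-1)t\lambda+H(P_i,\hat Y_i\mid R_i)\le(M-e_i)\lambda+NL+O(N).$$

Hence $e_i\le T$. ∎

#### 2) Achievable Bound

The following lemma is proved in Section IV.

**Lemma 4.** For almost every $h$, every pattern and every $T\ge T_0$, the pair $(T,\,M-\Lambda(mT_0,T))$ is achievable with exact repair. The MDS code is linear and does not depend on the pattern. The map $W\mapsto S$ is linear and depends on the pattern only through $T_0$.

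Lemmas 3 and 4 together give the main result.

**Theorem 1.** For almost every $h$, the following hold for both exact and functional repair.

1. Every pattern has least repair airtime $T_0$.
2. For every pattern and every $T\ge T_0$,
$$M-\Lambda(mT_0,T)\le C_{ss}(T)\le M-\Lambda(E,T).$$
3. For every balanced pattern and every $T\ge E/m$,
$$C_{ss}(T)=M-\min\{k,z\}\frac{(E-\rho T)^+}{m-\rho}.$$

**Corollary 1.** For almost every $h$:

1. For every pattern, $C_{ss}(T)=M$ for some finite $T$ if and only if $z\le n-2$. If $z<k$, then $T=kT_0/(k-z)$ suffices.
2. For a balanced pattern and $z\ge n-1$, we have $C_{ss}(T)=M-\Gamma_{\min}$ for all $T\ge T_0$.
3. For a balanced pattern and $nz\le k(k+1)$,
$$C_{ss}(T)=M-\big(\Gamma_{\min}-(k-z)T\big)^+\qquad\text{for all }T\ge\Gamma_{\min}/k.$$

*Proof.* The first two parts follow because $\rho>0$ exactly when $z\le n-2$, and $\rho\ge m(k-z)/k$. For the third, the function $(n-a)(1-z/a)$ is concave in $a$. Its increment from $k$ to $k+1$ is $nz/(k(k+1))-1\le0$. Hence $\rho=m(k-z)/k$. Also $z\le k$, since $n\ge k+1$. ∎

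For instance, the exact code of [2] has $n=2k$, $t=k$ and $e_i=1$, and it stores $k(k-2)$ secret packets with airtime $2k$. For $k\ge2$ and $z=1$, Corollary 1 gives $k^2-2$ secret packets with airtime $2$, and all $k^2$ with airtime $2k/(k-1)$.

### B. Weak Secrecy Capacity

The same codes hide every packet individually, provided that more than one packet can be hidden strongly. This is also proved in Section IV.

**Theorem 2.** For almost every $h$, if $T\ge T_0$ and $M-\Lambda(mT_0,T)>1$, then $C_{ws}(T)=M$ with exact repair.

## IV. Secure Caching Codes for Exact Repair

Splitting every packet into $m$ parts multiplies $t$, the $e_i$, $T$ and the capacities by $m$. We may therefore restrict attention to patterns for which $T_0$ is an integer. Note that $T_0\le t$.

If $\rho>0$, let $a$ attain the maximum that defines $\rho$. Then $k\le a<n$ and $a>z$. If $\rho=0$, put $a=k$. For a large integer $d$ and a prime $p$, set

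$$r=n(n-1),\quad\beta=d^r,\quad\beta'=(d+1)^r,\quad q=p^\beta,\quad1+\delta=\frac{a\beta'+2}{a\beta}.$$

Then $\delta\to0$ as $d\to\infty$. Let $\mathbb F=\mathrm{GF}(q)$. We let $p\to\infty$ with the other parameters fixed, and constants in this section may depend on everything except $p$.

### A. Caching System Construction

We start from a scalar code whose repair coefficients can imitate generic channel gains. For an array $\alpha=(\alpha_{ij})_{i\ne j}$ and an exponent array $s$, write $\alpha^s=\prod\alpha_{ij}^{s_{ij}}$. Define $h^s$ in the same way.

**Lemma 5.** For large $p$ there is an $[n,k]$ MDS code $\mathcal C$ over $\mathbb F$ with the following property. For each $k$-set $D$ there is an array $\alpha\in\mathbb F^r$ such that

1. $c_i=\sum_{j\in D}\alpha_{ij}c_j$ for all $c\in\mathcal C$ and $i\notin D$;
2. the monomials $\alpha^s$ with $s\in\{0,\dots,d-1\}^r$ form a basis of $\mathbb F$ over $\mathrm{GF}(p)$.

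*Proof.* Property 2 says that a determinant does not vanish. This determinant is a polynomial of degree at most $\beta rd$ in the $\mathrm{GF}(p)$-coordinates of $\alpha$. It is not the zero polynomial: if $\zeta$ generates $\mathbb F$ over $\mathrm{GF}(p)$, the entries $\zeta,\zeta^d,\dots,\zeta^{d^{r-1}}$ give the basis $1,\zeta,\dots,\zeta^{\beta-1}$. By the Schwartz–Zippel lemma, a uniform $\alpha$ fails property 2 with probability $O(1/p)$.

Choose a uniform $k\times n$ generator matrix. Its columns in $D$ are independent with probability $1-O(1/q)$. Given this, the coefficients in property 1 are uniform. Choose the remaining entries of $\alpha$ uniformly. A union bound over $D$ finishes the proof. ∎

We next define the scrambler. There are $\mu=(t!)^n$ tuples $\pi=(\pi_1,\dots,\pi_n)$ of $t\times t$ permutation matrices. Assign distinct points $y_\pi\in\mathbb F$ to them. By interpolation, choose $t\times t$ polynomial matrices $Q_i(y)$ of degree less than $\mu$ such that

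$$Q_i(y_\pi)=\pi_i\qquad\text{for all }i\text{ and }\pi.$$

Take an irreducible $\Phi\in\mathbb F[y]$ of degree $\eta\ge kt\mu$. Identify the field $\mathbb K=\mathbb F[y]/(\Phi)$ with the polynomials of degree less than $\eta$.

Encode $kt$ elements of $\mathbb K$ into $t$ codewords, called *stripes*, using the generator matrix of $\mathcal C$. Let $w_i(y)\in\mathbb K^t$ collect the $i$-th coordinates of the stripes. Node $i$ stores

$$W_i=Q_i(y)\,w_i(y)\bmod\Phi.\tag{7}$$

The polynomial $\det Q_i$ is nonzero and has degree less than $\eta$. Hence $Q_i$ is invertible over $\mathbb K$, and (7) is an MDS code.

We use $K$ independent copies of this code, with $K$ specified below. A packet consists of one coordinate of (7) from each copy, so $\lambda=K\eta\log q$.

Repair is built from a single operation. In a *completion*, the nodes of a $k$-set $D$ know their coordinates of $K$ codewords of $\mathcal C$, and all other nodes learn theirs.

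**Lemma 6.** Every pattern is repaired exactly by at most $\eta T_0+n^2t\mu$ completions. Their sets $D$ depend only on the pattern, and their codewords are fixed functions of $W$.

*Proof.* We describe one copy. The $K$ copies are processed together.

*Choosing the erasure positions.* List $e_1$ copies of the label $1$, then $e_2$ copies of $2$, and so on. Deal this list cyclically into sets $\mathcal B_1,\dots,\mathcal B_{T_0}$. Since $e_i\le T_0$, node $i$ lies in exactly $e_i$ of the sets. Since $E\le mT_0$, each set has at most $m$ elements. Put $\mathcal B_u=\emptyset$ for $T_0<u\le t$. Choose $\pi$ so that $\pi_i$ maps $\{u:i\in\mathcal B_u\}$ onto the erased positions of node $i$.

*The surviving packets determine the data.* The map from the data to the surviving packets is given by a polynomial matrix of degree less than $\mu$, reduced modulo $\Phi$. At $y=y_\pi$, this matrix returns the coordinates of each stripe $u$ outside $\mathcal B_u$. There are at least $k$ of these for each $u$, so the matrix has rank $kt$ at that point. Some $kt\times kt$ minor is thus a nonzero polynomial of degree less than $\eta$, and it remains nonzero modulo $\Phi$. The data are therefore an $\mathbb F$-linear function of the surviving packets.

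*Removing the reduction modulo $\Phi$.* Write $Q_iw_i=W_i+\Phi g_i$, where $\deg g_i<\mu$. Each of the $t\mu$ coefficients of $g_i$ is linear in the data. It is therefore a sum of $n$ terms, the $j$-th of which node $j$ can compute.

One completion delivers such a term from $j$ to $i\ne j$. Choose $D$ containing $j$ but not $i$, and let the other nodes of $D$ use zero. Node $i$ receives the term multiplied by $\alpha_{ij}$, which is nonzero because $\mathcal C$ is MDS. After at most $n^2t\mu$ completions, every node $i$ knows the polynomial vector $Q_iw_i$ in its surviving positions.

*Repair by levels.* Expand

$$w_i=\sum_{l<\eta}w_i^{(l)}(y-y_\pi)^l,\qquad Q_i=\sum_lQ_i^{(l)}(y-y_\pi)^l.$$

For each level $l$ and stripe $u$, the vector $(w_{i,u}^{(l)})_{i\in[n]}$ lies in $\mathcal C$. The $l$-th coefficient of $Q_iw_i$ is

$$\pi_iw_i^{(l)}+\sum_{l'<l}Q_i^{(l-l')}w_i^{(l')}.$$

Suppose that each node knows all its levels below $l$. Node $i$ subtracts the sum and obtains $w_{i,u}^{(l)}$ for every $u$ with $i\notin\mathcal B_u$. For each $u\le T_0$, perform a completion from a $k$-set disjoint from $\mathcal B_u$. Now every node knows its level $l$. By induction, $\eta T_0$ completions restore all the $w_i$, and hence all the $W_i$. ∎

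Expansions of one polynomial at several points also underlie universally decodable matrices [20]. Here the point is selected after the loss.

### B. Open Completions

We use the following consequence of the theorem of Kleinbock and Margulis [21, Theorem A]. Let $f_1=1,f_2,\dots,f_J$ be linearly independent real polynomials in several variables. At almost every point there is $c>0$ such that $|\sum_ju_jf_j|\ge c\|u\|_\infty^{-J}$ for all nonzero $u\in\mathbb Z^J$.

Apply this to the monomials $\theta_vh^s$, where $\theta_1=1$ and $\theta_2,\dots,\theta_a$ are further variables. By Fubini's theorem, for almost every $h$ we can fix the $\theta_v$ and $c>0$ so that

$$\Big|\sum_{v\le a'}\ \sum_{s\in\{0,\dots,d\}^r}u_{v,s}\theta_vh^s\Big|\ge c\,p^{-a'\beta'}\tag{8}$$

for all $p$, all $a'\le a$, and all nonzero integer arrays $u$ with $\|u\|_\infty\le np$. Only countably many choices of $d$ and $a$ occur, so one null set of gains covers them all.

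Fix $D$ and its array $\alpha$. Write each $x\in\mathbb F$ as $\sum_su_s\alpha^s$ in the basis of Lemma 5, with integers $0\le u_s<p$. Define the real number $\langle x\rangle=\sum_su_sh^s$.

In one slot, each node $j$ of a set $A\supseteq D$ has $a$ symbols $x_{j,1},\dots,x_{j,a}\in\mathbb F$, one in each of $a$ *streams*. It transmits

$$X_j=\gamma\sum_{v=1}^a\theta_v\langle x_{j,v}\rangle,\qquad\gamma=p^{a\beta'+1}.\tag{9}$$

Since $|X_j|=O(\gamma p)$, we can take $L=a(1+\delta)\log q+O(1)$.

Multiplication by $h_{ij}$ raises one exponent by one. The noiseless signal at a listener $i$ is therefore $\gamma\sum_{v,s}u'_{v,s}\theta_vh^s$, with $s\in\{0,\dots,d\}^r$ and integers $0\le u'_{v,s}<np$. By (8), distinct such points are at least $cp$ apart. The listener thus finds all the $u'_{v,s}$ with error probability $e^{-\Omega(p^2)}$. It then substitutes $\alpha$ for $h$ and obtains, in $\mathbb F$,

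$$\sum_su'_{v,s}\alpha^s=\sum_{j\in A}\alpha_{ij}x_{j,v},\qquad v=1,\dots,a.\tag{10}$$

With $A=D$, one slot completes $a$ codewords at all $m$ listeners. An *open completion* consists of $K/a$ such slots. As $p\to\infty$, its airtime tends to

$$(1+\delta)/\eta.\tag{11}$$

If $\rho=0$, we take $K=a$ and use only open completions.

### C. Protected Completions

Let $\rho>0$, and put

$$\ell=\lfloor1/\delta\rfloor,\quad\ell_0=za+k+2,\quad\ell_1=(a-z)\ell-\ell_0,\quad K=a(n-a)\ell_1.$$

For large $d$ we have $\ell_1>0$.

A *transfer* uses $\ell$ slots and a transmitting set $A\supseteq D$ of size $a$. Its message is a matrix $w\in\mathbb F^{k\times\ell_1}$ whose rows are held by the nodes of $D$. The streams are filled as follows.

* Every node of $A$ puts fresh uniform symbols into streams $1,\dots,z$. These are the jamming streams.
* The nodes of $A\setminus D$ put zeros into their other streams.
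* The nodes of $D$ fill their other streams with the rows of
$$x=(w,\mathbf u)\,\Xi+x_0\in\mathbb F^{k\times(a-z)\ell}.$$

Here $\mathbf u\in\mathbb F^{k\times\ell_0}$ is uniform, and each node draws its own row privately. The square matrix $\Xi$ and the offset $x_0$ are public. If $\Xi$ is invertible, then by (10) each listener $i$ recovers $\sum_{j\in D}\alpha_{ij}w_j$. A transfer therefore completes $\ell_1$ codewords at the $n-a$ listeners.

For fixed $G$, let $f_x$ be the density of Eve's observation given $x$. Let $f^w=\mathbb E_{\mathbf u}f_x$ be its density given $w$. Let $\bar f$ be the average of $f_x$ over all $x$. This last density does not depend on $w$, $\Xi$ or $x_0$.

**Lemma 7.** If $\Xi$ and $x_0$ are independent and uniform, then uniformly in $w$,

$$\mathbb E_{\Xi,x_0,G}\|f^w-\bar f\|_1=O(1/q).$$

*Proof.* We first show that the jamming nearly fills Eve's signal space. The argument is the energy method from the proof of Marstrand's projection theorem [22].

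In one slot, let $J\in\mathbb R^A$ have entries $J_j=\sum_{v\le z}\theta_v\langle x_{j,v}\rangle$, and let $J'$ be an independent copy. The entries are independent. By (8), each is uniform on $q^z$ points spaced at least $cp^{-z\beta'}$ apart. With $\sigma=p^{z(\beta'-\beta)}$, it follows that for all $\epsilon>0$,

$$\Pr\{J=J'\}=q^{-za},\qquad\Pr\{0<\|J-J'\|_\infty\le\epsilon\}=O((\sigma\epsilon)^a).$$

Indeed, the second probability is zero when $\epsilon$ is below the spacing, and otherwise each entry contributes a factor $O(\sigma\epsilon)$. Since $a>z$, integrating this bound gives

$$\mathbb E\big[\|J-J'\|_\infty^{-z};\,J\ne J'\big]=O(\sigma^z).$$

Let $G_A$ denote Eve's gains from $A$ in this slot. Whatever the data streams contain, the squared $L^2$ norm of her density in the slot is

$$\kappa=(4\pi)^{-z/2}\,\mathbb E_{J,J'}\exp\big(-\|\gamma G_A(J-J')\|_2^2/4\big).$$

The gains have bounded density, so $\mathbb E_G\exp(-\|G_Av\|_2^2/4)=O(\|v\|_\infty^{-z})$ for $v\ne0$. Since $\sigma/\gamma\le q^{-a}$,

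$$\mathbb E_G\kappa=O\big(q^{-za}+(\sigma/\gamma)^z\big)=O(q^{-za}).$$

The slots are independent, and hence $\mathbb E_G\|f_x\|_2^2=O(q^{-za\ell})$ for every $x$.

We now apply a standard second-moment argument. Let $x,x'$ arise from independent pads $\mathbf u,\mathbf u'$. Then

$$\|f^w-\bar f\|_2^2=\mathbb E_{\mathbf u,\mathbf u'}\int(f_x-\bar f)(f_{x'}-\bar f).$$

If $\mathbf u-\mathbf u'$ has rank $k$, then $x$ and $x'$ are independent and uniform over the choice of $(\Xi,x_0)$, so the integral has mean zero. The rank is smaller with probability at most $q^{k-\ell_0}$. In that case $x$ and $x'$ are still each uniform, and by Cauchy–Schwarz the mean is at most $\mathbb E\|f_x\|_2^2$. Therefore

$$\mathbb E\|f^w-\bar f\|_2^2=O(q^{k-\ell_0-za\ell}).$$

Eve's gains are bounded. Both densities thus have mass $O(1/q)$ outside a fixed cube of side $O(2^L)$ in $\mathbb R^{z\ell}$. Since $\delta\ell\le1$, this cube has volume $O(q^{za\ell+za})$. Cauchy–Schwarz on the cube gives

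$$\mathbb E\|f^w-\bar f\|_1=O\big(q^{(k-\ell_0+za)/2}\big)+O(1/q)=O(1/q).\qquad∎$$

A uniform $\Xi$ is singular with probability $O(1/q)$. So for each transfer whose message is a given function $w(W)$, we can fix an invertible $\Xi$ and an offset $x_0$ with

$$\mathbb E_{W,G}\|f^{w(W)}-\bar f\|_1=O(1/q).\tag{12}$$

A transfer reaches $n-a$ nodes, whereas a completion must reach $m$. To perform a *protected completion*, divide the $K$ codewords into $n-a$ groups of $a\ell_1$. Encode these into $m$ groups with an $[m,n-a]$ Reed–Solomon code over $\mathbb F$. Each coded group again consists of codewords of $\mathcal C$, and the nodes of $D$ know their coordinates.

Arrange the $m$ nodes outside $D$ in a cycle. Send the $j$-th coded group, by $a$ transfers, to the $n-a$ consecutive nodes starting at position $j$, while all other nodes transmit. Each node outside $D$ receives its coordinates of $n-a$ coded groups and decodes.

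A protected completion uses $ma\ell$ slots. As $p\to\infty$, its airtime tends to

$$\frac1\eta\cdot\frac{ma\ell(1+\delta)}{(n-a)\ell_1}.\tag{13}$$

The second factor tends to $m/\rho$ as $d\to\infty$.

### D. Secure Partial Repair

*Proof of Lemma 4.* If $\rho=0$, put $\omega=0$. Otherwise let $\omega$ be the largest number in $[0,1]$ with $T_0(1-\omega+\omega m/\rho)\le T$. In both cases,

$$(1-\omega)T_0=\frac{(mT_0-\rho T)^+}{m-\rho}.\tag{14}$$

Run the $N_c\le\eta T_0+n^2t\mu$ completions of Lemma 6. Let $N_o=\lfloor(1-\omega)N_c\rfloor$ of them be open and the rest protected. The number of slots does not depend on $p$, so repair is exact except with probability $O(1/q)$. By (11) and (13), the airtime exceeds $T$ by an arbitrarily small amount once $d$, $\eta$ and $p$ are large.

For secrecy, we modify the experiment twice. First, give every node the correct result of each decoding step. The transfers are then independent given $(W,G)$. Second, replace Eve's observation in each transfer by an independent sample from $\bar f$. By (12), these changes alter the law of $(W,Z,G)$ by $O(1/q)$ in total variation.

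In the modified experiment, only the open slots depend on $W$. Let $f_o(\cdot\mid w,G)$ be the density of Eve's observation in those slots when $W=w$. Her best probability of guessing $W$ is

$$P_{\rm guess}=2^{-M\lambda}\,\mathbb E_G\int\max_wf_o(\cdot\mid w,G).$$

We bound the integral in two ways.

* The open slots have at most $q^{kKN_o}$ possible input sequences, so the integral is at most this number.
* Each density is a standard Gaussian in dimension $zKN_o/a$, centred in a fixed cube of side $O(2^L)$. So the integral is $O(q^{z(1+\delta)KN_o})$.

Consequently $P_{\rm guess}=O(q^{-K\eta s'})$, where

$$s'=M-(1+\delta)\min\{k,z\}(1-\omega)\big(T_0+n^2t\mu/\eta\big).$$

By (14), $s'\to M-\Lambda(mT_0,T)$ as $d,\eta\to\infty$.

We use the leftover hash lemma [23] in the following form. If $S$ is the image of $W$ under a uniform linear map to $\mathbb F^j$, then on average over the map, $(S,Z,G)$ is within total variation $\frac12\sqrt{q^jP_{\rm guess}}$ of a triple in which $S$ is uniform and independent of $(Z,G)$.

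Take $j=\lfloor K\eta s'\rfloor-2$, or take $S$ constant if this is not positive. The distance is then $O(1/q)$, in the modified experiment and hence also in the real one. There are finitely many patterns, and the map is onto with probability $1-O(1/q)$. One surjective map therefore works for all patterns with the given $T_0$. Completing it to an invertible map gives a precoder that forms $W$ from $S$ and a uniform key.

If the distance is $\epsilon\le1/2$, continuity of entropy gives $I(S;Z,G)\le\epsilon j\log q+H_2(\epsilon)$, where $H_2$ is the binary entropy function. Thus

$$I(S;Z,G)=O(q^{-1}\log q)\to0.$$

Letting $d$ and $\eta$ grow, with $p$ large enough at each step, proves the lemma. ∎

*Proof of Theorem 2.* The bound $C_{ws}\le M$ is immediate. For the other direction, let $S$ be the image of $W$ under a uniform square matrix over $\mathbb F$. Each packet of $S$ is the image of $W$ under a uniform linear map to $\mathbb F^{K\eta}$. For large $d$ and $\eta$, the hypothesis gives $K\eta\le\lfloor K\eta s'\rfloor-2$. The preceding argument then applies to each of the $M$ packets. The matrix is invertible with probability $1-O(1/q)$, so some invertible choice hides every packet. ∎

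*Remark (repeated repairs).* Let $z\le n-2$ and $\omega=1$. There are then no open slots, so we can take $S=W$ and store no key. The total variation errors of successive repairs add. For fixed $d$ and $\eta$, the error probability and the leakage about the whole file therefore still vanish over any prescribed sequence of at most $\sqrt q$ loss patterns. These may include total failures of up to $m$ nodes at a time.

## V. Conclusion

For almost every half-duplex Gaussian caching network at high SNR, we found the least airtime of partial repair for every loss pattern. For balanced patterns we found the strong secrecy caching capacity at every airtime. The loss of secret storage under orthogonal repair can be removed whenever the eavesdropper has at most $n-2$ antennas.

Several questions remain. Our secrecy bounds do not meet in general for unbalanced patterns. Lemma 1 uses the independence of Eve's gains across slots, and the tradeoff for a static eavesdropper is not determined here. Finally, like other schemes based on real alignment, our construction needs exact knowledge of $h$, very high SNR and very long packets. It establishes the limit, and efficient codes approaching it remain to be found.

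## References

[1] M. Gerami, M. Xiao, and M. Skoglund, "Partial repair for wireless caching networks with broadcast channels," *IEEE Wireless Commun. Lett.*, 2015.

[2] M. Gerami, M. Xiao, S. Salimi, and M. Skoglund, "Secure partial repair in wireless caching networks with broadcast channels," arXiv:1507.05533.

[3] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, 2010.

[4] S. Pawar, S. El Rouayheb, and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," arXiv:1009.2556.

[5] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," arXiv:1604.00454.

[6] M. Gerami, M. Xiao, S. Salimi, M. Skoglund, and P. Papadimitratos, "Optimal secure partial-repair in distributed storage systems," *Proc. CISS*, 2017.

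[7] N. Mital, K. Kralevska, C. Ling, and D. Gündüz, "Functional broadcast repair of multiple partial failures in wireless distributed storage systems," arXiv:2111.07884.

[8] D. S. Papailiopoulos and A. G. Dimakis, "Distributed storage codes meet multiple-access wiretap channels," arXiv:1010.0485.

[9] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[10] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[11] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, 2012.

[12] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, 2014.

[13] Y. Wu, Z. Huang, K. Yuan, S. Ma, and Y. Bi, "Coded computing for half-duplex wireless distributed computing systems via interference alignment," arXiv:2310.15598.

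[14] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770.

[15] J. Xie and S. Ulukus, "Secure degrees of freedom of the Gaussian wiretap channel with helpers and no eavesdropper CSI: Blind cooperative jamming," arXiv:1302.6570.

[16] P. Mukherjee, J. Xie, and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[17] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.

[18] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[19] E. Agustsson and L. Theis, "Universally quantized neural compression," *Proc. NeurIPS*, 2020.

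[20] P. O. Vontobel and A. Ganesan, "On universally decodable matrices for space-time coding," *Des. Codes Cryptogr.*, 2006.

[21] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, 1998.

[22] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, 1968.

[23] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, 2008.
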